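# Comparing Two Integers with One Hidden Layer of Small Weights Takes Nearly Quadratically Many Units

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The comparison of two $n$-bit integers is a linearly separable task, and a majority network (weights in $\{-1,0,+1\}$) realizes it with fewer than $5n$ units in two hidden layers. We prove that a single hidden layer requires $\Omega(n^2/\log^{23}n)$ units. The bound holds for majority networks and, more generally, whenever the weights of both layers are integers of polynomial size. The best earlier lower bound known to us is $\Omega(n/\log n)$. We also show by a probabilistic construction that $O(n^2/\log n)$ hidden units suffice with integer weights bounded by $n$, where $O(n^3/\log n)$ was known. For polynomial weights, the size of the hidden layer is thus determined up to a polylogarithmic factor. For majority networks the construction uses $O(n^{5/2})$ units, and the exact exponent remains open.

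## 1 Introduction

When the weights of a network are confined to a small range, a function that one perceptron could compute may need many units. The standard example is *COMPARISON*, which decides which of two $n$-bit integers is the larger. One perceptron computes it, but only with exponentially large weights.

Mayoraz and Aviolat [MA95] used this function to test constructive training algorithms for majority networks. Their algorithms may add layers freely, and they produced very small networks for it. The authors recall that one hidden layer of polynomial size is enough for *COMPARISON*. They close by reporting an unsuccessful search for a convergent algorithm that never opens a second hidden layer. The present paper shows that any such algorithm must produce a nearly quadratic number of units on this task, although a linear number is enough with one more layer.

Networks with one hidden layer and polynomial integer weights have a long history on this problem. Siu and Bruck [SB91] proved that polynomial size is possible, and Alon and Bruck [AB94] gave an explicit construction. Polynomial size was later obtained for every linear threshold function [GHR92, GK98]. Amano and Maruoka [AM05] reduced the number of units for *COMPARISON* to $O(n^3/\log n)$. Kilic, Sima and Bruck [KSB22] reached the same size, which they report as the best known, with weights $O(n)$. In the other direction, communication complexity gives $\Omega(n/\log n)$ units at any depth [ROS94]. We know of no earlier superlinear lower bound on the number of units in this model for any linear threshold function.

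Let $m(n,W)$ be the smallest size of a single hidden layer for *COMPARISON* when all the weights are integers of absolute value at most $W$. We prove that, for $n\ge 2$ and every integer $W\ge1$,

$$
\Omega\!\left(\frac{n^2}{\log^{23}(nW)}\right)\;\le\; m(n,W)\;\le\; O\!\left(n+\frac{n^2}{\log(1+W/\sqrt n)}\right). \tag{1}
$$

The two sides agree up to a polylogarithmic factor for every polynomially bounded $W\ge\sqrt n$. We have not tried to optimize the exponent 23, and the lower bound is of asymptotic interest only.

The model is defined in section 2, and section 3 presents a tool from polynomial approximation. Section 4 recalls how the known networks work. The upper bound is proved in section 5. The lower bound, which is the main result, is proved in section 6, and its consequences are drawn in section 7.

## 2 Majority networks and the comparison task

Let $\mathbb B=\{-1,+1\}$. A *unit* with weight vector $w$ and threshold $w_0$ maps $b$ to $\operatorname{sgn}(w_0+w^\top b)$, where $\operatorname{sgn}$ is $+1$ on positive numbers and $-1$ elsewhere. Networks are layered and have one output unit. Following [MA95], a *majority network* has all its weights in $\{-1,0,+1\}$ and all its thresholds in $\{\pm\frac12\}$, with at most one connection between two nodes. In the definition of $m(n,W)$, the thresholds are arbitrary real numbers.

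For $x,y\in\mathbb B^n$ with $x\ne y$, put $C(x,y)=x_i$, where $i$ is the largest index such that $x_i\ne y_i$. Put also $C(x,x)=-1$. This is *COMPARISON*, with $2n$ inputs and with position $n$ the most significant.

The lower bound uses very little about the units. A *representation* of $C$ of *size* $m$, *weight* $A$ and *range* $Q$, where $Q\ge2$ is an integer, is a function

$$
F(x,y)=\sum_{r=1}^m\varphi_r(a_r^\top x,\;y) \tag{2}
$$

with the following properties:

- $a_r\in\mathbb Z^n$ and $\|a_r\|_1<Q$ for every $r$;
- $\varphi_r:\mathbb Z\times\mathbb B^n\to\mathbb R$ satisfies $|\varphi_r|\le A_r$, where $\sum_rA_r\le A$;
- $C(x,y)F(x,y)\ge1$ whenever $x\ne y$.

Each term may thus depend on $y$ in an arbitrary way. Necessarily $A\ge1$.

A network for $C$ with one hidden layer of $m$ units and integer weights bounded by $W$ gives a representation of size $m$ with

$$
A=4mW,\qquad Q=nW+1. \tag{3}
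$$

Indeed, the output threshold can be replaced by a number in $\mathbb Z+\frac12$, and this number has absolute value at most $mW$ because $C$ is not constant. We take for $F$ twice the argument of the output unit, and include the constant in $\varphi_1$.

We write $\log$ for the binary logarithm and $[\,\cdot\,]$ for the indicator of a condition. The entropy $H$ and the mutual information $I$ use natural logarithms. Pinsker's inequality is used in the form $\mathrm{KL}(p\,\|\,q)\ge\frac12\|p-q\|_1^2$ (see [CT06]).

## 3 Polynomials of Low Degree

Fix an integer $d\ge3$ and put

$$
\ell=16d^2(d+2). \tag{4}
$$

For $t\in\{0,1\}^\ell\setminus\{0\}$, let $\omega(t)=(-1)^{\max\{i\,:\,t_i=1\}}$. The first lemma is Beigel's theorem on the function ODD-MAX-BIT [Bei94]. We include a proof in order to have explicit constants. It uses the symmetrization of Minsky and Papert [MP69] and interpolation at squares, as in [Spa08].

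> **Lemma 3.1** Let $P$ be a real polynomial of degree at most $d$ such that $\omega(t)P(t)\ge\gamma>0$ for every nonzero $t\in\{0,1\}^\ell$. Then $|P(t)|\ge2^{d+1}\gamma$ for some $t\in\{0,1\}^\ell$.

**Proof**: Cut the indices into $d+2$ consecutive segments of length $16d^2$. The first unit vector is supported in the first segment, and $|P|\ge\gamma$ there. It is therefore enough to show the following: if $t\neq0$ is supported in the first $j<d+2$ segments, then some $t'\neq 0$ supported in the first $j+1$ segments has $|P(t')|\ge2|P(t)|$.

Let $L$ consist of the $8d^2$ indices $i$ of segment $j+1$ for which $(-1)^i=-\omega(t)$. Let $p(s)$ be the mean of $\omega(t)P(t+\mathbf 1_S)$ over the subsets $S\subseteq L$ of size $s$. Then $p$ is a polynomial in $s$ of degree at most $d$. Moreover $p(0)=|P(t)|$, and $p(s)<0$ for $s=1,\dots,8d^2$.

Lagrange interpolation at the nodes $1$ and $8i^2$ $(1\le i\le d)$ gives

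$$
p(0)=c_0\,p(1)+\sum_{i=1}^dc_i\,p(8i^2),
$$

where $c_0=\prod_i 8i^2/(8i^2-1)>0$ and

$$
|c_i|=\frac1{8i^2-1}\prod_{\substack{1\le u\le d\\u\ne i}}\frac{u^2}{|u^2-i^2|}
=\frac1{8i^2-1}\cdot\frac{2\,(d!)^2}{(d-i)!\,(d+i)!}\le\frac2{7i^2}.
$$

Since $c_0p(1)<0$ and $\sum_{i\ge1}|c_i|\le\pi^2/21<\frac12$, some $i\ge1$ has $|p(8i^2)|\ge2p(0)$. One of the points in that mean is the required $t'$. $\triangle$

Call a function $f:\{0,1\}^\ell\to[-1,1]$ *smooth* if it is everywhere within $2^{-d}$ of some polynomial of degree at most $d$.

> **Lemma 3.2** There is a probability distribution $\nu$ on $\{0,1\}^\ell\setminus\{0\}$ such that $|\mathbb E_{t\sim\nu}\,\omega(t)f(t)|\le2^{1-d}$ for every smooth $f$.

**Proof**: Suppose that a smooth $f$ has $\omega f>2^{1-d}$ at every nonzero point. Its approximating polynomial then satisfies lemma 3.1 with $\gamma=2^{-d}$, so it reaches absolute value 2. This is impossible, since it is bounded by $1+2^{-d}$. Hence

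$$
\max_f\,\min_{t\ne0}\,\omega(t)f(t)\le2^{1-d}.
$$

The smooth functions form a compact convex set that is closed under negation, so the minimax theorem gives $\nu$. $\triangle$

## 4 Known Constructions

### 4.1 Two hidden layers

We have $C(x,y)=+1$ exactly when, for some $j$, $x_j>y_j$ and $x_i\ge y_i$ for all $i>j$. This gives a classical network of linear size (see [SRK91]), which is easily written as a majority network.

The first hidden layer contains the $2n$ units $\operatorname{sgn}(x_i-y_i\pm\frac12)$. The second contains the $n$ conjunctions, and the output unit is their disjunction. The conjunction and the disjunction of $s$ signals $b_i$ are $\operatorname{sgn}(\sum_i b_i\mp(s-1)-\frac12)$. The offsets are supplied by $n-1$ constant units in each hidden layer. There are $5n-2$ hidden units in all.

### 4.2 One hidden layer

With a single hidden layer, an exact test that $x$ and $y$ agree above position $j$ is no longer available. The constructions of [AB94, AM05, KSB22] replace it by a family of weak tests. All of them succeed if the two prefixes agree, and only a few succeed otherwise. The errors are made small enough at each position that their sum over the $n$ positions is harmless.

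We keep this scheme and change two things. The tests are drawn independently for different positions, and only their total error is controlled. Also, each test receives a negative correction that cancels most of its mean error, and this makes weights in $\{-1,0,+1\}$ sufficient.

## 5 Construction of a Single Hidden Layer

### 5.1 A group of six units

Put $z=(x-y)/2\in\{-1,0,1\}^n$. A *group at position $j$* is defined by independent weights $w_i$, $i>j$, each uniform in $\{-W,\dots,W\}$. Let $h=\sum_{i>j}w_iz_i$, so that $2h=\sum_{i>j}w_i(x_i-y_i)$. Checking the three values of $z_j$ gives

$$
\begin{aligned}
\operatorname{sgn}(2h+x_j+\tfrac12)-\operatorname{sgn}(2h+y_j+\tfrac12)&=2z_j\,[h=0],\\
\operatorname{sgn}(2h+x_j-y_j+\tfrac12)-\operatorname{sgn}(2h-x_j+y_j+\tfrac12)&=2z_j\,[h\in\{-1,0\}].
\end{aligned}
$$

The group consists of two copies of the first pair of units and one negated copy of the second pair. Its six units have weights bounded by $W$ and are linked to the output with weights $\pm1$. Together they contribute

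$$
2z_j\tau,\qquad\text{where }\ \tau=[h=0]-[h=-1]. \tag{5}
$$

If $z$ has $k$ nonzero entries above position $j$, then $h$ has the law $p_k$ of a sum of $k$ independent variables uniform in $\{-W,\dots,W\}$.

> **Lemma 5.1** For $k\ge1$ we have $p_k(-1)=p_k(1)\le p_k(0)\le 5/(4W\sqrt k)$. Moreover $\sum_{k\ge1}\big(p_k(0)-p_k(1)\big)\le\frac12$.

**Proof**: The law $p_k$ is symmetric. It is nonincreasing on $s\ge0$, by induction from

$$
p_{k+1}(s)-p_{k+1}(s+1)=\frac{p_k(s-W)-p_k(s+1+W)}{2W+1}.
$$

It follows that

$$
p_k(0)-p_{k+1}(0)=\frac1{2W+1}\sum_{|s|\le W}\big(p_k(0)-p_k(s)\big)\ge\frac{2W}{2W+1}\big(p_k(0)-p_k(1)\big).
$$

Summing over $k\ge1$ and using $p_1(0)=1/(2W+1)$ bounds the series by $1/(2W)$.

To bound $p_k(0)$, condition on the set of summands that differ from $W$, and let $B$ be its size. If $B=0$, the sum is not zero. Otherwise, each of these $B$ summands can be written as $u-W\beta$, with $u$ uniform in $\{0,\dots,W-1\}$ and $\beta$ an independent fair bit. The total vanishes only if the sum of the $u$'s is divisible by $W$, which has probability $1/W$. The sum of the $\beta$'s must then take one prescribed value, which has probability at most $(B+1)^{-1/2}$. The variable $B$ is binomial with success probability at least $\frac23$, so $\mathbb E\,(B+1)^{-1}\le 3/(2(k+1))$. By Jensen's inequality, $p_k(0)\le W^{-1}\sqrt{3/(2k)}\le5/(4W\sqrt k)$. $\triangle$

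### 5.2 How many groups ?

> **Proposition 5.2** For all integers $n,W\ge1$, the function $C$ is computed by a network with one hidden layer of
> $$6n\left\lceil\frac{5n}{\ln\big(1+W/(10\sqrt n)\big)}\right\rceil$$
> units, integer hidden weights bounded by $W$, output weights $\pm1$ and thresholds $\pm\frac12$. For $W=1$ it is a majority network with $O(n^{5/2})$ units.

**Proof**: Put $V=5\sqrt n/W$, $\theta=\ln(1+\frac1{2V})$ and $M=\lceil5n/\theta\rceil$. Place $M$ independent groups at each position, and give the output unit the threshold $-\frac12$. If $z=0$, every contribution (5) vanishes and the output is $-1$, as required.

Fix $z\ne0$ and let $j_0$ be its highest nonzero position. Each group at $j_0$ has $\tau=1$. The contributions therefore add up to $2z_{j_0}(M-\sum\xi)$, with one term $\xi=-z_{j_0}z_j\tau$ for each group at a position $j<j_0$ where $z_j\ne0$. The output is correct if the integer $\sum\xi$ is less than $M$.

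The variables $\xi$ are independent and take values in $\{-1,0,1\}$. Distinct nonzero positions have distinct values of $k$, so lemma 5.1 gives

$$
\sum\mathbb E\,\xi\le\frac M2,\qquad \sum\Pr(\xi\ne0)\le M\sum_{k=1}^n\frac5{2W\sqrt k}\le MV.
$$

Furthermore,

$$
\mathbb E\,e^{\theta\xi}\le1+\theta\,\mathbb E\,\xi+(e^\theta-1-\theta)\Pr(\xi\ne0),
\qquad
e^\theta-1-\theta\le\frac{\theta(e^\theta-1)}2=\frac\theta{4V}.
$$

Markov's inequality now yields

$$
\Pr\Big(\sum\xi\ge M\Big)\le e^{-\theta M+\theta M/2+\theta M/4}\le e^{-5n/4}<3^{-n}.
$$

There are fewer than $3^n$ nonzero vectors $z$, so some choice of the weights is correct for all of them. $\triangle$

This proves the right-hand side of (1).

## 6 Lower Bound on the Hidden Layer

The usual way to bound a hidden layer from below is to find an input distribution under which every possible unit has small correlation with the target [HMP⁺87]. For *COMPARISON*, this cannot give more than a linear bound. Indeed, take $W=1$ and one group per position. By lemma 5.1, the mean total contribution minus $\frac12$ always has the sign of $C$ and absolute value at least $\frac12$. Under any distribution, some majority unit therefore has correlation at least $1/(12n+1)$ with $C$.

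Our distributions will depend on the network. We cut the positions into a logarithmic number of regions. In each region we choose a random pair of distinct strings whose order is noticed by only a few units. These units are then *frozen*: in all higher regions, we use only pairs on which their linear forms agree. They consequently keep voting as if the higher parts of $x$ and $y$ were equal. Each region must then outvote all the lower regions together, and this forces exponential growth.

### 6.1 Quiet blocks

Let $d$ and $\ell$ be as in section 3. In this subsection and the next, we consider one region of $N=J\ell$ positions, where $J\geq1$, and vectors $a_1,\dots,a_m\in\mathbb Z^N$ with $\|a_r\|_1<Q$. The region is cut into $J$ consecutive *blocks* of length $\ell$. We write $(j,i)$ for position $i$ of block $j$.

For $R\subseteq\{1,\dots,m\}$, let $\Lambda_R(x)=(a_r^\top x)_{r\in R}$. Let $v^R_{j,i}\in\mathbb Z^R$ be the column of this linear map at position $(j,i)$. With $X$ uniform in $\mathbb B^N$, define

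$$
Y^R_{j,i}=\sum_{j'\le j}X_{j',i}\,v^R_{j',i},\qquad
e^R_{j,i}=I(X_{j,i};Y^R_{j,i}),\qquad
e^R_j=\sum_{i=1}^\ell e^R_{j,i},
$$

and put $Y^R_{0,i}=0$. By independence, $e^R_{j,i}=H(Y^R_{j,i})-H(Y^R_{j-1,i})$, so sums over $j$ telescope. Each coordinate of $Y^R_{J,i}$ takes at most $Q$ values. Also, $Y^G_{j,i}$ is a function of $Y^{G\cup\{r\}}_{j,i}$. For every set $G$ and every index $r$, we thus have

$$
0\le e^G_j\le e^{G\cup\{r\}}_j,\qquad
\sum_je^G_j\le\ell\,|G|\ln Q,\qquad
\sum_j\big(e^{G\cup\{r\}}_j-e^G_j\big)\le\ell\ln Q. \tag{6}
$$

Block $j$ is called *quiet for $R$* if $e^R_j\le1/(8\ell)$.

Given a block $j$ and $t\in\{0,1\}^\ell$, let $X^t$ be the following random point of $\mathbb B^N$:

- the blocks below $j$ are uniform;
- position $(j,i)$ holds $(-1)^i$ if $t_i=1$, and $-(-1)^i$ if $t_i=0$;
- all positions in the blocks above $j$ hold $+1$.

If $t\ne0$, $x$ is a possible value of $X^t$ and $y$ is a possible value of $X^0$, then

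$$
x\ne y\quad\text{and}\quad C(x,y)=\omega(t). \tag{7}
$$

The next lemma rests on a principle familiar from the entropy theory of random walks [KV83]: a step that adds little entropy to a sum hardly changes its law.

> **Lemma 6.1** Suppose that block $j$ is quiet for $R$.
>
> (a) For every $t$, the laws of $\Lambda_R(X^t)$ and $\Lambda_R(X^0)$ are at total variation distance at most $\frac12$.
>
> (b) For every $g:\mathbb Z^R\to[-1,1]$, the function $t\mapsto\mathbb E\,g(\Lambda_R(X^t))$ is smooth.

**Proof**: Let $q_i^1$ be the law of $Y^R_{j-1,i}+(-1)^iv^R_{j,i}$, and let $q_i^0$ be the law of $Y^R_{j-1,i}-(-1)^iv^R_{j,i}$. Put $\delta_i=\|q^1_i-q^0_i\|_1$.

The information $e^R_{j,i}$ is the mean of the divergences of $q^0_i$ and $q^1_i$ from their average. Each of these two laws is at $\ell_1$ distance $\delta_i/2$ from that average. Pinsker's inequality gives $e^R_{j,i}\ge\delta_i^2/8$, and the Cauchy–Schwarz inequality then gives

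$$
\sum_i\delta_i\le\sqrt{8\ell\,e^R_j}\le1.
$$

The variables $Y^R_{j-1,1},\dots,Y^R_{j-1,\ell}$ involve disjoint sets of positions, so they are independent. Up to a translation that does not depend on $t$, the law of $\Lambda_R(X^t)$ is therefore the convolution $q_1^{t_1}*\dots*q_\ell^{t_\ell}$. Changing one factor at a time shows that its $\ell_1$ distance from the law at $t=0$ is at most $\sum_i\delta_i\le1$. This proves (a).

For (b), substitute $q_i^{t_i}=q^0_i+t_i(q^1_i-q^0_i)$ and expand. The $\ell_1$ norm is submultiplicative under convolution, so

$$
\mathbb E\,g(\Lambda_R(X^t))=\sum_{S\subseteq\{1,\dots,\ell\}}c_S\prod_{i\in S}t_i,
\qquad |c_S|\le\prod_{i\in S}\delta_i.
$$

The terms of degree greater than $d$ contribute at most

$$
\sum_{s>d}\frac{(\sum_i\delta_i)^s}{s!}\le\frac2{(d+1)!}\le2^{-d},
$$

where the last step uses $d\ge3$. $\triangle$

### 6.2 Hiding the order from most units

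Put

$$
K=\frac J{32\,\ell^2\ln Q}. \tag{8}
$$

In the next lemma, $G$ is the set of frozen units, and $U$ is the set of units that may notice the order.

> **Lemma 6.2** Let $G\subseteq\{1,\dots,m\}$ with $|G|\le K$. There exist a set $U\subseteq\{1,\dots,m\}\setminus G$ with $|U|\le m/K$ and a distribution $\mu$ on pairs $(x,y)$ of distinct points of $\mathbb B^N$ such that:
>
> (a) for every $r\in G$, $a_r^\top x=a_r^\top y$ with probability 1;
>
> (b) for every $r\notin U$ and every $\psi:\mathbb Z\times\mathbb B^N\to[-1,1]$,
> $$\big|\mathbb E_\mu\,C(x,y)\,\psi(a_r^\top x,y)\big|\le2^{2-d}.$$

**Proof**: *Choice of the block.* By (6), at most $16\ell^2|G|\ln Q\le J/2$ blocks have $e^G_j>1/(16\ell)$. We discard them. For each block, let

$$
U(j)=\Big\{r:\ e^{G\cup\{r\}}_j-e^G_j>\frac1{16\ell}\Big\}.
$$

By (6) again, each $r$ belongs to at most $16\ell^2\ln Q$ of these sets. At least $J/2$ blocks remain, so one of them satisfies

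$$
|U(j)|\le\frac{16\,m\,\ell^2\ln Q}{J/2}=\frac mK.
$$

Fix this block and put $U=U(j)$. The set $U$ is disjoint from $G$. The block is quiet for $G$, and it is quiet for $G\cup\{r\}$ whenever $r\notin U$.

*Choice of the distribution.* Let $\Sigma$ be the set of possible values of $\Lambda_G(X^0)$. If $G$ is empty, $\Sigma$ is a single point. For each $s\in\Sigma$, fix a possible value $\rho(s)$ of $X^0$ such that $\Lambda_G(\rho(s))=s$.

Draw $t$ from the distribution $\nu$ of lemma 3.2, and then draw $x$ from the law of $X^t$. Condition the pair $(t,x)$ on the event $\Lambda_G(x)\in\Sigma$. By lemma 6.1(a), this event has a probability $Z\ge\frac12$. Finally put $y=\rho(\Lambda_G(x))$, and let $\mu$ be the law of $(x,y)$. Property (a) holds by construction. By (7), $x\ne y$ and $C(x,y)=\omega(t)$.

*Proof of (b).* Let $r\notin U$. Consider the quantity equal to $\psi\big(a_r^\top x,\rho(\Lambda_G(x))\big)$ when $\Lambda_G(x)\in\Sigma$, and to $0$ otherwise. It has the form $g(\Lambda_{G\cup\{r\}}(x))$ with $|g|\le1$. Hence

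$$
\mathbb E_\mu\,C(x,y)\,\psi(a_r^\top x,y)=\frac1Z\,\mathbb E_{t\sim\nu}\,\omega(t)f(t),
\qquad f(t)=\mathbb E\,g\big(\Lambda_{G\cup\{r\}}(X^t)\big).
$$

The function $f$ is smooth by lemma 6.1(b). By lemma 3.2, the right-hand side has absolute value at most $2\cdot2^{1-d}$. $\triangle$

### 6.3 Growth from region to region

> **Theorem 6.3** There is an absolute constant $c>0$ such that every representation of *COMPARISON* of size $m$, weight $A$ and range $Q$ satisfies
> $$m\;\ge\;\frac{c\,n^2}{\log^{21}(2A)\,\log^2Q}.$$

**Proof**: Put $k=\lceil\log A\rceil+4$ and $d=2k$. Define $\ell$ by (4), put $J=\lfloor n/(k\ell)\rfloor$, and define $K$ by (8). We will prove that

$$
m\ge\frac{n^2}{4096\,k^3\ell^6\ln^2Q}. \tag{9}
$$

This suffices, because $\ell=O(k^3)$ and $k\le5\log(2A)$.

If $J=0$, the right-hand side of (9) is less than 1 and there is nothing to prove. Otherwise $J\ge n/(2k\ell)$, and the right-hand side of (9) is at most $K^2/k$. We therefore assume that $m\le K^2/k$ and derive a contradiction.

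*The random inputs.* Number $k$ consecutive regions of $J\ell$ positions in increasing order of significance. Fix any remaining positions to $+1$ in both arguments; we omit them from the notation.

Apply lemma 6.2 to regions $1,\dots,k$ in turn, with the vectors $a_r$ restricted to the current region. In region $i$, take $G=U_1\cup\dots\cup U_{i-1}$ and call the results $U_i$ and $\mu_i$. The hypothesis of the lemma holds, since $|G|\le km/K\le K$. The sets $U_1,\dots,U_k$ are pairwise disjoint.

Draw the pairs $(x^i,y^i)\sim\mu_i$ independently. Put $\sigma_i=C(x^i,y^i)$, and write $\sigma_S=\prod_{j\in S}\sigma_j$. Define

$$
y=(y^1,\dots,y^k),\qquad x^{[i]}=(x^1,\dots,x^i,y^{i+1},\dots,y^k),
$$

$$
f_{r,i}=\varphi_r(a_r^\top x^{[i]},y),\qquad F_i=\sum_rf_{r,i}=F(x^{[i]},y).
$$

The highest difference between $x^{[i]}$ and $y$ lies in region $i$. Hence $\sigma_iF_i\ge1$ always, and the numbers $D_i=\mathbb E\,\sigma_iF_i$ satisfy

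$$
1\le D_i\le A. \tag{10}
$$

*Two facts about single terms.* Put $\varepsilon=2^{2-d}$.

1. If $j\in S\subseteq\{1,\dots,i\}$ and $r\notin U_j$, then $|\mathbb E\,\sigma_Sf_{r,i}|\le\varepsilon A_r$. To see this, fix all the pairs except $(x^j,y^j)$ and apply lemma 6.2(b) to region $j$.
2. If $j<i$ and $r\in U_j$, then $f_{r,i}=f_{r,j}$. Indeed, $r$ is frozen in regions $j+1,\dots,i$, so lemma 6.2(a) gives $a_r^\top x^{[i]}=a_r^\top x^{[j]}$.

No index $r$ belongs to two of the sets $U_j$. Fact 1 therefore gives

$$
|\mathbb E\,\sigma_SF_i|\le\varepsilon A\qquad\text{for }S\subseteq\{1,\dots,i\},\ |S|\ge2. \tag{11}
$$

Next let $j<i$, and compare $\mathbb E\,\sigma_jF_i$ with $D_j=\mathbb E\,\sigma_jF_j$. The terms with $r\in U_j$ are equal, by fact 2. Every other term is at most $\varepsilon A_r$ in absolute value on each side, by fact 1. Thus

$$
|\mathbb E\,\sigma_jF_i-D_j|\le2\varepsilon A\qquad\text{for }j<i. \tag{12}
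$$

*All lower regions against region $i$.* The product $\prod_{j<i}(1-\sigma_i\sigma_j)$ is nonnegative, so

$$
0\le\mathbb E\Big[\sigma_iF_i\prod_{j<i}(1-\sigma_i\sigma_j)\Big]
=\sum_{T\subseteq\{1,\dots,i-1\}}(-1)^{|T|}\;\mathbb E\big[\sigma_i^{|T|+1}\sigma_TF_i\big].
$$

The term $T=\emptyset$ equals $D_i$. The term $T=\{j\}$ equals $-\mathbb E\,\sigma_jF_i$ and is estimated by (12). All other terms are bounded by (11). There are $2^{i-1}$ terms, each with an error of at most $2\varepsilon A$. Since $A\le2^{k-4}$, the total error is at most $2^k\cdot2^{2-2k}\cdot2^{k-4}<\frac12$. We obtain

$$
D_i\ge D_1+\dots+D_{i-1}-\tfrac12. \tag{13}
$$

Let $B_i=D_1+\dots+D_i-\frac12$. Then $B_1\ge\frac12$ by (10), and $B_i\ge2B_{i-1}$ by (13). Consequently

$$
D_k\ge B_{k-1}\ge2^{k-3}\ge2A,
$$

which contradicts (10). $\triangle$

## 7 One Hidden Layer or Two ?

> **Corollary 7.1** For $n\ge2$ and every integer $W\ge1$, we have $m(n,W)=\Omega\big(n^2/\log^{23}(nW)\big)$. In particular, a majority network with one hidden layer needs $\Omega(n^2/\log^{23}n)$ units to compute *COMPARISON*.

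**Proof**: If $m(n,W)>n^2$, there is nothing to prove. Otherwise (3) gives a representation with $A\le4n^2W$ and $Q=nW+1$, and theorem 6.3 applies. $\triangle$

This completes the proof of (1).

**Constructive training.** Suppose that an algorithm builds majority networks with a single hidden layer, as sought in [MA95]. To realize the exhaustive *COMPARISON* task, it must insert $\Omega(n^2/\log^{23}n)$ units. This holds for every cost function, and however many units are trained or retrained at a time. Direct links from the inputs to the output do not help, since they can be replaced by $2n$ hidden units. With a second hidden layer, $5n-2$ hidden units are enough (section 4.1).

**Simulation of threshold gates.** The function $C(x,y)=\operatorname{sgn}\big(\sum_i2^i(x_i-y_i)-\frac12\big)$ is a linear threshold function. The depth-two simulations of a threshold gate with polynomial weights [GHR92, GK98, AM05] can therefore never be reduced to $O(n^{2-\eta})$ gates, for any fixed $\eta>0$. The same bound holds for *ADDITION*, because $C(x,y)$ is the final carry when $x$ is added to the complement of $y$.

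**The role of the weights.** The lower bound is still $n^{2-o(1)}$ when $W=2^{n^{o(1)}}$. Some restriction is needed in each of the two layers. With exponential hidden weights, one hidden unit suffices. With exponential output weights, it suffices to copy the $2n$ inputs to the hidden layer. The shape of the activation function, on the other hand, plays no role: theorem 6.3 needs only integer weights on $x$, a bound on the terms of (2), and a margin at the output.

## 8 Conclusions

With integer weights of polynomial size, the number of units needed to compare two $n$-bit numbers in one hidden layer is $n^2$, up to a polylogarithmic factor. The lower bound applies to majority networks. Restricting a constructive algorithm to one hidden layer can therefore nearly square the size of the network, even on a linearly separable task.

We have not determined the exponent for majority networks, where the bounds are $\Omega(n^2/\log^{23}n)$ and $O(n^{5/2})$. The extra factor $\sqrt n$ in the construction arises because a random ternary form vanishes on a typical input with probability of order $1/\sqrt n$. Our lower bound depends on the weights only through their logarithms, so it cannot detect this effect. It also remains open to find explicit weights that achieve the sizes of proposition 5.2.
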